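# HIGHER ORDER ACCURACY OF GENERALISED BOOTSTRAP WITH DEGENERATE WEIGHTS IN HIGH DIMENSIONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that resampling weights with vanishing variance can give confidence limits that are accurate to every order in misspecified regression of nearly linear dimension. Moments from several such weight laws are extrapolated and used to build a slightly randomised estimator of a linear contrast. The data are i.i.d., the contrast has non-degenerate variance, and the loss is convex and uniformly analytic, as in least squares and logistic regression. If $p\le n^{1-\delta}$ and enough moments are bounded, the studentised estimator is within $n^{-k}$ of the standard normal law in total variation, for any prescribed $k$ and all large $n$. Under exponential-type tails the distance is at most $\exp\{-(n/p)^{c}\}$ for some $c>0$, once $n/p$ exceeds a power of $\log n$. The intervals have asymptotically the length given by the sandwich variance, and no Cramér condition is needed.

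*Key words and phrases:* Generalised bootstrap, degenerate weights, coverage accuracy, extrapolation, misspecified regression, dimension asymptotics.

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair $(x,y)\in\mathbb R^p\times\mathbb R$, and write

$$y_i=x_i^T\beta+e_i,\qquad E(x_ie_i)=0. \tag{1.1}$$

Nothing is assumed about $E(e_i\mid x_i)$, so $\beta$ is only the coefficient of the best linear predictor. The dimension $p$ may grow with $n$. We want confidence limits for a contrast $\theta=c^T\beta$.

Mammen (1993) showed that the paired bootstrap is consistent for the least squares estimator $\hat\theta$ when $p^4/n^3\to0$. Chatterjee and Bose (2002) studied resampling with random weights. Their best rates for $p$ came from *asymptotically degenerate* weights, whose variance tends to zero. They left open whether such weights can give higher order accuracy.

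There are two obstacles. First, a small perturbation of the data mainly reveals the linear part of an estimator, while the first Edgeworth term also involves the quadratic part; see Hall and Mammen (1994) for the role of the weights in that term. Second, the bootstrap law of Chatterjee and Bose has a centred normal limit. As their Remark 4 records, $n^{1/2}(\hat\theta-\theta)$ can have a bias of order $p/n^{1/2}$. In the misspecified model, therefore, even the first order approximation needs correction once $p$ reaches $n^{1/2}$.

We overcome both obstacles by combining several degenerate weight laws. From the resulting fits we construct a randomised estimator $\theta^\dagger$ and a standard error $s$. For any $k$ and any $\delta>0$, the law of $(\theta^\dagger-\theta)/s$ is eventually within $n^{-k}$ of $N(0,1)$, provided that $p\le n^{1-\delta}$, enough moments are bounded and the variance is non-degenerate. Under exponential-type tails, $p$ may be as large as $n/(\log n)^{C}$. The weights may approach one at any polynomial rate. The result also covers logistic regression and other smooth convex losses, which give estimating equations of the kind studied by Chatterjee and Bose (2005).

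Recent work on (1.1) has concentrated on first order validity. Chang *et al.* (2023) corrected the leading bias and obtained a Berry–Esseen bound containing the term $p^{3/2}/n$. Lin *et al.* (2024) reached the same range, $p=o(n^{2/3})$, for jackknifed $Z$-estimators. Bias corrections of higher order give asymptotic normality in nearly linear dimension; see Robins *et al.* (2008), Koltchinskii (2022), Liu *et al.* (2026) and, for (1.1), Chang and Kuchibhotla (2026). The last of these allows a smaller logarithmic gap between $p$ and $n$ than we do.

Accuracy of arbitrary order is classical in fixed dimension under Cramér's condition (Beran (1987), Hall and Martin (1988)). In high dimension, second order results are available for extreme coordinates of a sample mean (Koike (2024), Song and Feng (2026)). We know of no earlier result giving one-sided coverage error $o(n^{-1/2})$ in (1.1) when $p\ge n^{1/2}$.

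Several of our ingredients have precedents. Extrapolation in the sample size underlies the higher order jackknife (Schucany *et al.* (1971)), and was applied to resampling laws by Bickel and Yahav (1988) and Bertail (1997). Extrapolating the variance of added noise to $-1$ is the idea of Cook and Stefanski (1994) and of the multiscale bootstrap of Shimodaira (2008). Lahiri (1993) used a small randomisation to dispense with Cramér's condition. Lou *et al.* (2024) pass between statistical models by sampling from a nearly positive signed kernel.

What we add has two parts. A family of two-point weights, all arbitrarily close to one, extrapolates to a formal law under which no observation is used twice. The generating function produced by that formal law has mean exactly one and is nearly of Gaussian form, even in high dimension.

## 2. The resampling technique

Let $\rho(y,u)$ be a loss function, for example $(y-u)^2/2$. For a sample of size $m$ and weights $w=(w_1,\dots,w_m)$, put

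$$\hat\beta(w)\in\arg\min_b\sum_{i=1}^m w_i\,\rho(y_i,x_i^Tb),\qquad \hat\theta(w)=c^T\hat\beta(w). \tag{2.1}$$

Any measurable choice of minimiser may be used, and any value if no minimiser exists.

Fix $0<\sigma\le1/2$. For $1\le\tau\le1+\sigma/2$, let the $w_i$ be i.i.d. with mean one, taking the two values

$$u_-=\tau(1-\sigma),\qquad u_+=\tau(1+\sigma).$$

These weights lie in $[1-\sigma,1+2\sigma]$, and each value has probability at least $1/4$. They are asymptotically degenerate when $\sigma\to0$. For $\sigma\le1/n$ they satisfy conditions (2.1)–(2.6) of Chatterjee and Bose (2002).

Since $(w_i-u_-)(w_i-u_+)=0$, the moments $\mu_l=Ew_i^l$ satisfy

$$\mu_0=\mu_1=1,\qquad \mu_{l+2}=(u_-+u_+)\mu_{l+1}-u_-u_+\mu_l. \tag{2.2}$$

Thus $\mu_l$ is a polynomial in $\tau$. At the unattainable value $\tau=0$ we get $\mu_l=0$ for all $l\ge2$. Formally, such weights have variance $-1$, and they remove every term in which an observation occurs twice. We reach $\tau=0$ by extrapolation.

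Let $k$ be the desired order of accuracy. Put $\Theta=(n/p)^{1/100}$, take any integer $r$ with $\Theta^r\ge n$, and set

$$M=8kr,\qquad D=7Mr,\qquad \tau_j=1+\frac{j\sigma}{2D}\quad(j=0,\dots,D). \tag{2.3}$$

Let $E_{B,j}$ denote expectation over the weights with $\tau=\tau_j$, the data being held fixed. Define

$$E_*=\sum_{j=0}^D\lambda_jE_{B,j},\qquad \lambda_j=\prod_{l\ne j}\frac{\tau_l}{\tau_l-\tau_j}. \tag{2.4}$$

This is Lagrange extrapolation to $\tau=0$, so $E_*1=1$. The extrapolated cumulants $\hat\kappa_l$ are defined by the formal identity

$$\sum_{l\ge1}\hat\kappa_l\frac{z^l}{l!}=\log\sum_{l\ge0}E_*\{\hat\theta(w)^l\}\frac{z^l}{l!}.$$

Here $\hat\kappa_1$ is a bias corrected estimator of $\theta$, and $-\hat\kappa_2$ estimates its variance. The procedure has three steps.

1. Compute $\hat v=-n_0\hat\kappa_2$ from the first $n_0=\lceil(np)^{1/2}\rceil$ observations, which we call the pilot sample. With $n_1=n-n_0$, put $s^2=(1+\Theta^{-1})\hat v/n_1$.

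2. Compute $\hat\kappa_1,\dots,\hat\kappa_M$ from the other $n_1$ observations. Put $\hat\omega^2=s^2+\hat\kappa_2$, and let $b_l$ be the coefficient of $z^l$ in $\exp(\sum_{j=3}^M\hat\kappa_jz^j/j!)$.

3. Let $\phi$ be the standard normal density and $\mathrm{He}_l$ the associated Hermite polynomials. Draw $Y$ from the density proportional to
$$\phi(u)\Big[\sum_{l=0}^Mb_l\,\hat\omega^{-l}\,\mathrm{He}_l(u)\Big]_+, \tag{2.5}$$
and put $\theta^\dagger=\hat\kappa_1+\hat\omega Y$.

If $s^2\le0$ or $\hat\omega^2\le0$, set $s=1$ and $\theta^\dagger=0$. The upper confidence limit of level $\alpha$ is $\theta^\dagger+s\Phi^{-1}(\alpha)$.

## 3. Main result

Derivatives of $\rho$ are taken in its second argument. Let $\beta$ satisfy $E(xe)=0$, where $e=-\rho'(y,x^T\beta)$. Suppose that $\Sigma=E\{\rho''(y,x^T\beta)xx^T\}$ is nonsingular. Put $\theta=c^T\beta$, $\psi=c^T\Sigma^{-1}xe$ and $v=E\psi^2>0$. For squared error loss this is the model (1.1), and $v$ is the sandwich variance.

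We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_j=(E\|X\|^j)^{1/j}$. Let $a$ be a positive integer, and set

$$K=3aDr,\qquad q=12MKr.$$

Thus $q$ is an absolute multiple of $ak^2r^5$. We assume that, for some $L\ge1$,

$$\rho\ge0,\quad \rho(y,\cdot)\text{ is convex},\quad |\rho^{(j+1)}(y,u)|\le j!\,L^j\ \text{ for all } y,\ u\text{ and } j\ge1, \tag{3.1}$$

$$\sup_{\|u\|=1}\|u^T\Sigma^{-1/2}x\|_{q^2}\le L,\qquad \|e\|_{q^2}\le L, \tag{3.2}$$

$$c^T\Sigma^{-1}c\le L^2v,\qquad E\rho(y,x^T\beta)\le L^2. \tag{3.3}$$

**THEOREM 3.1.** *There is an absolute constant $C_0$ with the following property. Let $k$ and $a$ be positive integers, $n\ge3$ and $n^{-a}\le\sigma\le1/2$. Suppose that the data are i.i.d., that* (3.1)–(3.3) *hold, and that*

$$n/p\ge(C_0Lq\log n)^{400}. \tag{3.4}$$

*Then, the supremum being over Borel sets,*

$$\sup_A\Big|\Pr\Big(\frac{\theta^\dagger-\theta}{s}\in A\Big)-\int_A\phi\Big|\le n^{-k}, \tag{3.5}$$

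$$\Pr\big(|ns^2/v-1|>2/\Theta\big)\le n^{-k}. \tag{3.6}$$

*Along any sequence of such models with $n\to\infty$,*

$$\theta^\dagger-\theta=n^{-1}\sum_{i=1}^n\psi_i+o_P\{(v/n)^{1/2}\}. \tag{3.7}$$

**COROLLARY 3.1.** *Let $a$ and $L_0$ be fixed, let $n^{-a}\le\sigma\le1/2$, and suppose that* (3.1) *and* (3.3) *hold with $L=L_0$.*

(a) *Fix $k$ and $\delta\in(0,1)$, take $r=\lceil100/\delta\rceil$, and suppose that* (3.2) *holds with $L=L_0$. Then* (3.5) *and* (3.6) *hold for all large $n$, uniformly over these models and over $p\le n^{1-\delta}$.*

(b) *Suppose that $\|e\|_j$ and $\sup_{\|u\|=1}\|u^T\Sigma^{-1/2}x\|_j$ are at most $L_0j^\gamma$ for all $j\ge2$, where $\gamma\ge0$. There are positive $c_1,C_1$ depending only on $\gamma$, and a choice of $k$ and $r$, such that the left side of* (3.5) *is at most $\exp\{-(n/p)^{c_1}\}$ for all large $n$ and all $p\le n/(\log n)^{C_1}$. This bound is smaller than every power of $1/n$.*

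*Remark 1.* By (3.5), every one-sided and two-sided limit has coverage error at most $n^{-k}$. By (3.6) and (3.7), neither the pilot sample nor the randomisation costs anything to first order. Our higher order claim concerns coverage. For the length we claim only (3.6).

*Remark 2.* Condition (3.1) is trivial for least squares. By Cauchy's estimate it holds for the logistic loss $\log(1+\exp u)-yu$ with $0\le y\le1$, and for the robust loss $\{1+(y-u)^2\}^{1/2}$. The regressors need not have independent coordinates or a known law.

*Remark 3.* The law of $(x,y)$ may be discrete. This explains the randomisation: for a binomial proportion, a limit based on the number of successes alone has coverage jumps of order $n^{-1/2}$.

*Remark 4.* The bootstrap moments may be simulated. The proof of Lemma 4.2 shows that $n^{4aD+6M^2+14M}$ draws from each weight law suffice, which is polynomial in $n$ in Corollary 3.1(a). The constants have not been optimised, and they do not describe a procedure for moderate samples.

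*Remark 5.* We use a signed combination of several weight laws, and we modify the estimator. We do not claim that a single degenerate law approximates the distribution of the uncorrected estimator to higher order. The case in which $p/n$ has a positive limit is not covered.

## 4. Proofs

Replacing $x$ by $\Sigma^{-1/2}x$ and $c$ by $v^{-1/2}\Sigma^{-1/2}c$, we may assume that $\Sigma=I$, $v=1$ and $\|c\|\le L$. The letter $C$ denotes absolute constants that do not depend on $C_0$. Condition (3.4) says that $\Theta\ge(C_0Lq\log n)^4$. We use it without comment to absorb constants and powers of $L$ and $q$. We use $\Theta^r\ge n$ to convert powers of $\Theta$ into powers of $n$.

Two known inequalities are needed. For martingale differences $d_i$ in a Hilbert space, the square function inequality of Burkholder (1988) gives

$$\Big\|\sum d_i\Big\|_q\le q\Big(\sum\|d_i\|_q^2\Big)^{1/2}. \tag{4.1}$$

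For independent centred symmetric $p\times p$ matrices $X_i$ with $p\le n$, Theorem A.1 of Chen *et al.* (2012) and symmetrisation give

$$\Big\|\sum X_i\Big\|_q\le C(q+\log n)\Big\{\Big\|\sum EX_i^2\Big\|^{1/2}+\big\|\max_i\|X_i\|\big\|_q\Big\}. \tag{4.2}$$

All lemmas are stated under the conditions of Theorem 3.1, for a sample of size $m$ with $(np)^{1/2}\le m\le n$. They therefore apply to both parts of the data. Put

$$\epsilon=(p/m)^{1/2}\le\Theta^{-25},\qquad S=m^{1/2}\{\hat\theta(w)-\theta\},\qquad Z=m^{-1/2}\sum_{i=1}^m\psi_i.$$

The theorem rests on two lemmas, which are proved after it.

**LEMMA 4.1.** *There is a polynomial $H(z)$ with data dependent real coefficients and $H(0)=1$ such that the following hold.*

(a) *For real $|t|\le\Theta$, we have $EH(\mathrm it)=1$ and $\|H(\mathrm it)\|_2\le n^{2MK}\exp(t^2/2)$.*

(b) *On an event $\mathcal G_1$ with $\Pr(\mathcal G_1^c)\le n^{-6MK}$, we have $|Z|\le\Theta^2$ and*

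$$H(z)=\exp\{zZ-z^2/2+\Lambda(z)\},\qquad |z|\le\Theta, \tag{4.3}$$

*where $\Lambda$ is analytic, $\Lambda(0)=0$ and $|\Lambda|\le1$.*

**LEMMA 4.2.** *For the same $H$, on an event $\mathcal G_2$ with $\Pr(\mathcal G_2^c)\le n^{-M}$,*

$$|E_*S^l-H^{(l)}(0)|\le n^{-4M},\qquad l=1,\dots,M.$$

**PROOF OF THEOREM 3.1.** *Step 1: the cumulants.* Let $\kappa_l$ be the cumulants of $S$ under $E_*$. Thus $\kappa_1=m^{1/2}(\hat\kappa_1-\theta)$, and $\kappa_l=m^{l/2}\hat\kappa_l$ for $l\ge2$. Work on $\mathcal G=\mathcal G_1\cap\mathcal G_2$. Put

$$H_1(z)=\sum_{l=1}^M\{E_*S^l-H^{(l)}(0)\}\frac{z^l}{l!},$$

and let $\Omega$ be the Taylor polynomial of degree $M$ of $\log(1+H_1/H)$.

For $|z|\le\Theta^{-2}$ we have $|H|\ge\exp(-3)$ and $|H_1|\le n^{-4M}$. Cauchy's estimate bounds the $l$th coefficient of $\Omega$ by $Cn^{-4M}\Theta^{2l}$. Hence $|\Omega(z)|\le n^{-M}$ for $|z|\le\Theta$.

The first $M$ derivatives of $\log H+\Omega$ at zero are $\kappa_1,\dots,\kappa_M$. Since $|\Lambda+\Omega|\le2$, the $l$th Taylor coefficient of $\Lambda+\Omega$ is at most $2\Theta^{-l}$ in modulus. Therefore

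$$|\kappa_1-Z|\le2\Theta^{-1},\qquad |\kappa_2+1|\le4\Theta^{-2}, \tag{4.4}$$

$$H(z)\exp\Omega(z)=\exp(\kappa_1z+\kappa_2z^2/2)\,\Psi(z), \tag{4.5}$$

where $\Psi(z)=\sum_l\Psi_lz^l$ is bounded by $\exp(6)$ on $|z|\le\Theta$. It follows that $|\Psi_l|\le C\Theta^{-l}$. Also $\Psi_0=1$, $\Psi_1=\Psi_2=0$, and $\Psi_l=m^{l/2}b_l$ for $l\le M$.

*Step 2: the pilot sample.* Put $\varsigma^2=n_1s^2$. By (4.4) for the pilot sample,

$$|\varsigma^2-1-\Theta^{-1}|\le8\Theta^{-2}$$

with probability at least $1-2n^{-M}$. We condition on such a pilot sample, so that $\varsigma\ge1$ is a constant, and we take $m=n_1$ from now on. On $\mathcal G$,

$$\omega^2:=m\hat\omega^2=\varsigma^2+\kappa_2\in[(2\Theta)^{-1},\,2\Theta^{-1}].$$

In particular the default values of $s$ and $\theta^\dagger$ are not used. Since $n_0/n\le2\Theta^{-50}$, this proves (3.6).

*Step 3: a nearly positive density.* On $\mathcal G$ define

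$$V(u)=\sum_{l=3}^M\Psi_l\,\omega^{-l}\,\mathrm{He}_l(u),\qquad g(\kappa_1+\omega u)=\omega^{-1}\phi(u)\{1+V(u)\}.$$

Then $\int g=1$. Given the data, $m^{1/2}(\theta^\dagger-\theta)$ has density $g^\dagger=g_+/\int g_+$.

Let $U,U'$ be independent standard normal variables. From $\mathrm{He}_l(u)=E(u+\mathrm iU')^l$ we get $\|\mathrm{He}_l(U)\|_M\le(Ml)^{l/2}$. With the data held fixed,

$$\|V(U)\|_M\le C\sum_{l\ge3}(2M^2/\Theta)^{l/2}\le\Theta^{-1}.$$

Since $(1+V)_-\le|V|^M$, we obtain

$$\int|g^\dagger-g|\le2\int g_-\le2\Theta^{-M}. \tag{4.6}$$

*Step 4: the mean of this density.* The Fourier transform of $g$ is

$$\hat g(t)=\exp(\mathrm it\kappa_1-\omega^2t^2/2)\sum_{l=0}^M\Psi_l(\mathrm it)^l.$$

First let $|t|\le\Theta/2$. On $\mathcal G_1$, (4.3) gives $\exp(-\varsigma^2t^2/2)|H(\mathrm it)|\le C$. On $\mathcal G$, (4.5) then gives

$$\begin{aligned}|\hat g(t)-\exp(-\varsigma^2t^2/2)H(\mathrm it)|&\le C\exp(-\omega^2t^2/2)(|t|/\Theta)^{M+1}+Cn^{-M}\\&\le C\{(M+1)/\Theta\}^{(M+1)/2}+Cn^{-M}\le\Theta^{-M/4}.\end{aligned}$$

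By Lemma 4.1(a) and the Cauchy–Schwarz inequality,

$$\exp(-\varsigma^2t^2/2)\,E\{|H(\mathrm it)|1_{\mathcal G^c}\}\le C\Pr(\mathcal G_2^c)+n^{2MK}\Pr(\mathcal G_1^c)^{1/2}\le Cn^{-M}.$$

Since $EH(\mathrm it)=1$, we conclude that

$$|E\{\hat g(t)1_{\mathcal G}\}-\exp(-\varsigma^2t^2/2)|\le2\Theta^{-M/4}.$$

Next let $|t|=u\Theta/2$ with $u\ge1$. On $\mathcal G$,

$$|\hat g(t)|\le Cu^M\exp(-\Theta u^2/16)\le C\exp(-\Theta u^2/32).$$

The same bound holds for $\exp(-\varsigma^2t^2/2)$. Its integral over $|t|\ge\Theta/2$ is at most $C\exp(-\Theta/32)\le n^{-M}$. Let $\phi_\varsigma$ be the $N(0,\varsigma^2)$ density. Fourier inversion now gives

$$\sup_u|E\{g(u)1_{\mathcal G}\}-\phi_\varsigma(u)|\le\Theta^{1-M/4}. \tag{4.7}$$

*Step 5: conclusion.* Integrate (4.7) over $A\cap[-\Theta,\Theta]$, and use (4.6) and the normal tail bound. This gives

$$\Pr\{m^{1/2}(\theta^\dagger-\theta)\in A\}\ge\int_A\phi_\varsigma-3\Theta^{2-M/4}.$$

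The same inequality for the complement of $A$ gives the matching upper bound. Now $3\Theta^{2-M/4}\le3\Theta^2n^{-2k}\le n^{-k}/2$. Dividing the statistic by $\varsigma$ and averaging over the pilot sample proves (3.5).

Step 3 shows that $Y=O_P(1)$. By (4.4), $m^{1/2}(\theta^\dagger-\theta)=Z+O_P(\Theta^{-1/2})$. Since $\Theta\to\infty$ and $n_0/n\to0$, (3.7) follows. □

**PROOF OF COROLLARY 3.1.** In (a), $q$ and $L$ are fixed and $n/p\ge n^\delta$, so (3.4) holds for large $n$.

In (b), take $r=\lceil\log n\rceil$, $k=\lfloor(n/p)^{c_1}\rfloor$ and $L=L_0q^{2\gamma}$, where

$$c_1=\{1600(1+2\gamma)\}^{-1},\qquad C_1=800(7+10\gamma).$$

Then $Lq\log n=O\{(n/p)^{1/800}(\log n)^{6+10\gamma}\}$, so (3.4) holds for large $n$. Finally $n^{-k}\le\exp\{-(n/p)^{c_1}\}$ and $c_1C_1>1$. □

To prove Lemmas 4.1 and 4.2 we need an expansion of $\hat\beta(w)$ and three further results. Let $P$ be the law of $\xi=(x,y)$, and put

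$$Q=m^{-1}\sum_{i=1}^mw_i\delta_{\xi_i},\qquad N=Q-P,\qquad a_j(\xi)=-\rho^{(j+1)}(y,x^T\beta)/j!.$$

Then $a_0=e$ and $|a_j|\le L^j$ for $j\ge1$. Also $\int a_0x\,dP=0$ and $\int a_1xx^TdP=-I$. Formally, the estimating equation for $\Delta=\hat\beta(w)-\beta$ is

$$\Delta=\sum_{j\ge0}\int a_j(x^T\Delta)^jx\,dN+\sum_{j\ge2}\int a_j(x^T\Delta)^jx\,dP.$$

Iterating it produces terms indexed by trees. A *tree* will mean a rooted ordered tree with vertices labelled $N$ or $P$, in which every vertex labelled $P$ has at least two children. If the root of $T$ has label $\mu$ and subtrees $T_1,\dots,T_j$, with $j\ge0$, define

$$\Delta_T=B(\Delta_{T_1},\dots,\Delta_{T_j}),\qquad B(u_1,\dots,u_j)=\int a_j\prod_{l=1}^j(x^Tu_l)\,x\,d\mu.$$

Let $|T|$ be the number of vertices, and $\deg T$ the number labelled $N$. We use the following elementary facts.

- $\Delta_T$ is a polynomial in $w$ of degree at most $\deg T$.
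- There are at most $8^d$ trees with $d$ vertices, and at most $16^d$ finite sequences of trees with $d$ vertices in total.
- More than half of the vertices of any tree have at most one child, and these are labelled $N$.
- If $|T|\ge2$, then $\deg T\ge2$, and hence $\deg T-1\ge|T|/4$.

Put

$$\tilde\Delta=\sum_{|T|\le K}\Delta_T,\qquad F=m^{1/2}c^T\tilde\Delta=m^{-1/2}\sum_iw_i\psi_i+R.$$

Thus $R$ collects the trees with at least two vertices. The next lemma uses a leave-one-out argument of the kind in El Karoui *et al.* (2013).

**LEMMA 4.3.** *Let the $w_i$ be i.i.d. in $[0,2]$, with mean one and independent of the data. There is a random variable $\Xi=\Xi(w)$ with $\|\Xi\|_q\le2\Theta$ such that*

$$\|\Delta_T\|\le(\Xi^5\epsilon^{1/2})^{|T|},\qquad |T|\le K. \tag{4.8}$$

*If $\Xi\le\Theta^2$, then $\|\tilde\Delta\|\le\Theta^{-2}$ and $\|\hat\beta(w)-\beta-\tilde\Delta\|\le2\Theta^{-K}$. In that case the Hessian of $b\mapsto\int\rho(y,x^Tb)\,dQ$ is at least $I/2$ within distance $1/n$ of $\beta+\tilde\Delta$.*

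**PROOF OF LEMMA 4.3.** Let $\Delta_T^{(i)}$ be $\Delta_T$ with $w_i$ set to zero. It is independent of $\xi_i$. Let $\Xi$ be the least number, not below $\Theta$, such that for all $i$ and all $|T|\le K$,

$$\Big\|\int a_0x\,dN\Big\|\le\Xi\epsilon,\qquad\Big\|\int a_1xx^TdN\Big\|\le\Xi\epsilon,\qquad\Big\|\int xx^TdQ\Big\|\le\Xi,$$

$$\|x_i\|\le\Xi p^{1/2},\qquad|e_i|\le\Xi,\qquad|x_i^T\Delta_T^{(i)}|\le\Xi\|\Delta_T^{(i)}\|.$$

Note that $\|x\|_{q^2}\le Lp^{1/2}$, $\big\|E(\|x\|^2xx^T)\big\|\le L^4p$ and $m^{1/q}\le\Theta^{1/12}$. By (4.1), the first integral has $L^q$ norm at most $2qL^2\epsilon$. By (4.2), both $\int a_1xx^TdN$ and $\int xx^TdN$ have $L^q$ norm at most $C(q+\log n)L^3\epsilon$. Also $\|\int xx^TdP\|\le L^2$.

Each of the last three requirements involves at most $m8^{K+1}$ ratios, each of $L^q$ norm at most $L$. Their maximum has $L^q$ norm at most $8m^{1/q}L$. Hence $\|\Xi\|_q\le2\Theta$.

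Write $|u|_*=\max(\|u\|,\max_i|x_i^Tu|)$. Put $\epsilon_j=\epsilon$ for $j\le1$, and $\epsilon_j=1$ for $j\ge2$. At a vertex with $j<K$ children, the symmetric multilinear map $B$ satisfies

$$\|B(u_1,\dots,u_j)\|\le\Xi^{j+1}\epsilon_j\|u_1\|\prod_{l\ge2}|u_l|_*. \tag{4.9}$$

For $j=0$ this means $\|B\|\le\Xi\epsilon$. For $j\le1$, (4.9) follows from the definition of $\Xi$. For $j\ge2$, the integral against $Q$ contributes a factor at most $L^j\Xi$. By Hölder's inequality, the integral against $P$ contributes a factor at most $L^{2j+1}$.

Define

$$W_T=\max_i\max\big\{|\Delta_T|_*,\ |\Delta_T^{(i)}|_*,\ p^{1/2}\|\Delta_T-\Delta_T^{(i)}\|\big\},\qquad X=\Xi^{j+2}\epsilon_j\prod_{l=1}^jW_{T_l},$$

where $T_1,\dots,T_j$ are the subtrees at the root. By (4.9), $\|\Delta_T\|\le X$. Further,

$$\Delta_T-\Delta_T^{(i)}=B(\Delta_{T_1},\dots,\Delta_{T_j})-B(\Delta^{(i)}_{T_1},\dots,\Delta^{(i)}_{T_j})+1_{\{\mu=N\}}\frac{w_i}{m}a_j(\xi_i)\prod_l(x_i^T\Delta^{(i)}_{T_l})\,x_i.$$

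Telescope the first difference and apply (4.9). The last term has norm at most $2m^{-1}p^{1/2}\Xi^{j+2}\prod_lW_{T_l}$. Together these give $p^{1/2}\|\Delta_T-\Delta_T^{(i)}\|\le3X$. From the definition of $\Xi$ we obtain in turn, for all $i$ and $i'$,

$$\|\Delta_T^{(i)}\|\le4X,\qquad|x_i^T\Delta_T|\le7\Xi X,\qquad|x_{i'}^T\Delta_T^{(i)}|\le10\Xi X.$$

Thus $W_T\le\Xi^{j+4}\epsilon_j\prod_lW_{T_l}$. Multiplying over the vertices gives $W_T\le(\Xi^5\epsilon^{1/2})^{|T|}$, which proves (4.8).

Now suppose that $\Xi\le\Theta^2$. Then $W_T\le\Theta^{-5|T|/2}$, and so $|\tilde\Delta|_*\le16\Theta^{-5/2}$. Expand the score $-\int\rho'(y,x^T\beta+x^T\tilde\Delta)\,x\,dQ$ to order $K-1$ in $x^T\tilde\Delta$. By (3.1), the remainder has norm at most

$$2\Xi p^{1/2}(L|\tilde\Delta|_*)^K\le n\Theta^{-2K}.$$

On writing $Q=N+P$, the Taylor polynomial becomes $-\tilde\Delta+\sum'\Delta_T$. The primed sum is over trees whose root has fewer than $K$ children, each subtree having at most $K$ vertices. The trees with $|T|\le K$ cancel $\tilde\Delta$. The others satisfy $\|\Delta_T\|\le\Theta^{-5|T|/2}$ by (4.9), so they contribute at most $\Theta^{-2K}$. The score therefore has norm at most $\Theta^{-K}$.

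If $\|u-\tilde\Delta\|\le1/n$, then $\max_i|x_i^Tu|\le17\Theta^{-5/2}$. Since $|\rho'''|\le2L^2$, the Hessian at $\beta+u$ is at least

$$(1-\Theta^2\epsilon-34L^2\Theta^{-1/2})I\ge I/2.$$

As $\Theta^{-K}<1/(4n)$, convexity shows that the minimiser is unique and lies within $2\Theta^{-K}$ of $\beta+\tilde\Delta$. □

**LEMMA 4.4.** *For $|T|\le K$ we have $c^T\Delta_T=\int f_T\,dN^{\otimes\deg T}$, where $f_T$ is non-random and, under the product of copies of $P$,*

$$\|f_T\|_q\le L^{4|T|}p^{(\deg T-1)/2}.$$

*The kernel $f_T$ integrates to zero under $P$ in any argument that corresponds to a leaf.*

**PROOF OF LEMMA 4.4.** The recursion gives $\Delta_T=\int\boldsymbol f_T\,dN^{\otimes\deg T}$ for a vector valued kernel $\boldsymbol f_T$, and we put $f_T=c^T\boldsymbol f_T$. A leaf argument enters only through $xe$, and enters linearly. This proves the last assertion.

Let $\nu_T=\sup_{\|u\|=1}\|u^T\boldsymbol f_T\|_q$, so that $\|\boldsymbol f_T\|_q\le p^{1/2}\nu_T$. If the root is labelled $N$, then $\boldsymbol f_T=a_j\prod_l(x^T\boldsymbol f_{T_l})\,x$, and all arguments are independent. Conditioning on the subtrees and using Hölder's inequality gives

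$$\nu_T\le L^{2j+2}\prod_{l\ge1}(p^{1/2}\nu_{T_l}).$$

If the root is labelled $P$, then $u^T\boldsymbol f_T=\tilde u^T\boldsymbol f_{T_1}$. Here $\tilde u$ depends only on the arguments of $T_2,\dots,T_j$, and $\|\tilde u\|\le L^{2j+1}\prod_{l\ge2}\|\boldsymbol f_{T_l}\|$. Hence

$$\nu_T\le L^{2j+1}\nu_{T_1}\prod_{l\ge2}(p^{1/2}\nu_{T_l}).$$

By induction, $\nu_T\le L^{4|T|-2}p^{(\deg T-1)/2}$. Since $\|c\|\le L$, the bound follows. □

For a power series $G$ in $w$, let $E_\circ G$ be the sum of the coefficients of its multilinear monomials, including the constant term. By (2.2), this is the formal expectation at $u_-=u_+=0$. The case $h=1$ of the next lemma bounds a multiple integral with respect to the empirical measure, in the sense of Major (2013). We give a proof in order to keep track of constants.

**LEMMA 4.5.** *Let $d\le q$ and $f\in L^q(P^d)$, and let $h$ be a complex function of $\xi$ with $|h|\le2$. Then*

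$$\Big\|E_\circ\int f\,d(hQ-P)^{\otimes d}\Big\|_q\le\big(Cq^2+m^{1/2}\|h-1\|_2\big)^d\,m^{-d/2}\|f\|_q.$$

**PROOF OF LEMMA 4.5.** First let $h=1$. Write

$$Q-P=m^{-1}\sum_iw_i(\delta_{\xi_i}-P)+(\bar w-1)P.$$

Assign the first summand to a given set of $l$ arguments and the second to the rest. After $E_\circ$ is applied, the resulting term is

$$\gamma_l\,m^{-l}\sum{}^{\ne}\tilde f(\xi_{i_1},\dots,\xi_{i_l}),\qquad\gamma_l=E_\circ\{w_1\cdots w_l(\bar w-1)^{d-l}\}.$$

The sum is over distinct indices. The kernel $\tilde f$ is centred in each argument, and $\|\tilde f\|_q\le2^l\|f\|_q$.

Split the sum according to the $l!$ orderings of the indices. Apply (4.1) successively, starting with the largest index and conditioning on the observations already treated. This bounds the $L^q$ norm of the sum by $l!\,(qm^{1/2})^l\|\tilde f\|_q$.

The number $\gamma_l/(d-l)!$ is the coefficient of $z^{d-l}$ in $\exp(-z)(1+z/m)^{m-l}$. This function is bounded by $3\cdot2^l$ on $|z|=m^{1/2}$. Hence $|\gamma_l|\le3\cdot2^l(d-l)!\,m^{-(d-l)/2}$. Summing over all sets of arguments gives the bound $(Cq^2)^dm^{-d/2}\|f\|_q$.

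In general, write $hQ-P=h(Q-P)+(h-1)P$. Assigning the second summand to $d-l$ arguments leaves an integral against $(Q-P)^{\otimes l}$. By the Cauchy–Schwarz inequality, its kernel has $L^q$ norm at most $2^l\|h-1\|_2^{d-l}\|f\|_q$. The first case and the binomial theorem finish the proof. □

**PROOF OF LEMMA 4.1.** Define

$$H(z)=E_\circ\Big[\exp\Big(zm^{-1/2}\sum_iw_i\psi_i\Big)\sum_{b=0}^M\frac{(zR)^b}{b!}\Big].$$

Then

$$H^{(l)}(0)=E_\circ F^l,\qquad l\le M. \tag{4.10}$$

Let $g_{b,J}$ be the coefficient of $\prod_{i\in J}w_i$ in $R^b$. It depends only on the $\xi_i$ with $i\in J$, and

$$H(z)=\sum_{b=0}^M\frac{z^b}{b!}\sum_Jg_{b,J}\prod_{i\notin J}(1+zm^{-1/2}\psi_i). \tag{4.11}$$

(a) Write each $N$ as $Q-P$. Then $c^T\Delta_T$ is a signed sum of $2^{\deg T}$ averages of monomials in $w$. In a multilinear product of such monomials, each argument of each kernel is either integrated against $P$ or evaluated at an observation that occurs nowhere else. By Lemma 4.4, $Eg_{b,J}=0$ for $b\ge1$, and

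$$\sum_J\|g_{b,J}\|_2\le\Big(m^{1/2}\sum_{|T|\le K}2^{|T|}\|f_T\|_2\Big)^b\le n^{Kb}.$$

At $z=\mathrm it$, the product in (4.11) is independent of $g_{b,J}$. It has mean one, and its $L^2$ norm is at most $(1+t^2/m)^{m/2}\le\exp(t^2/2)$. Both assertions follow.

(b) We have $\|\psi\|_q\le\Theta$. By (4.1), $\|Z\|_q\le\Theta$ and $\|m^{-1}\sum\psi_i^2-1\|_q\le\Theta^{-4}$. So, with probability at least $1-(m+2)\Theta^{-q}$,

$$\max_i|\psi_i|\le\Theta^2,\qquad|Z|\le\Theta^2,\qquad\Big|m^{-1}\sum\psi_i^2-1\Big|\le\Theta^{-3}. \tag{4.12}$$

On this event, for $|z|\le\Theta$,

$$\Big|\sum_i\log(1+zm^{-1/2}\psi_i)-zZ+z^2/2\Big|\le\tfrac12\Theta^{-1}+\Theta^9m^{-1/2}\le\Theta^{-1}. \tag{4.13}$$

For $|z|\le2\Theta$ put

$$h_z=\big(1+zm^{-1/2}\psi1_{\{|\psi|\le\Theta^2\}}\big)^{-1},\qquad\mathcal A(z)=\sum_{b=0}^M\frac{z^b}{b!}\sum_Jg_{b,J}\prod_{i\in J}h_z(\xi_i).$$

Then $|h_z|\le2$ and $m^{1/2}\|h_z-1\|_2\le4\Theta$. The function $\mathcal A$ is analytic, with $\mathcal A(0)=1$. On the event (4.12),

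$$H(z)=\mathcal A(z)\prod_i(1+zm^{-1/2}\psi_i).$$

The sum over $J$ in $\mathcal A(z)$ is $E_\circ R^b$ with $Q$ replaced by $h_zQ$. Consider one product of $b\ge1$ trees in $R^b$, with $d\le MK$ vertices and degree $d'$ in total. Then $d'-b\ge d/4$. By Lemmas 4.4 and 4.5, its contribution has $L^q$ norm at most

$$m^{b/2}(5\Theta)^{d'}m^{-d'/2}L^{4d}p^{(d'-b)/2}\le(5\Theta L^4)^d\epsilon^{d'-b}\le\Theta^{-4d}.$$

There are at most $16^d$ such products, and $|z|^b\le(2\Theta)^d$. Therefore

$$\|\mathcal A(z)-1\|_q\le\sum_{d\ge2}(32\Theta^{-3})^d\le\Theta^{-2}.$$

By Cauchy's formula, $\sup_{|z|\le\Theta}|\mathcal A(z)-1|$ is at most twice the average of $|\mathcal A-1|$ over the circle $|z|=2\Theta$. This supremum thus has $L^q$ norm at most $2\Theta^{-2}$, and it exceeds $1/4$ with probability at most $\Theta^{-q}$.

When it does not exceed $1/4$, we have $|\log\mathcal A|\le1/2$, and (4.13) gives (4.3). The total exceptional probability is at most $(m+3)\Theta^{-q}\le n^{-6MK}$. □

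**PROOF OF LEMMA 4.2.** By (4.10), it suffices to compare $E_\circ F^l$ with $E_*F^l$, and then $E_*F^l$ with $E_*S^l$.

*Extrapolation of polynomials.* Let $G$ be a polynomial in $w$ of degree at most $d$, with data dependent coefficients. Suppose that $\|G(w)\|_1\le\eta$ for every two-point weight law on $[0,2]$ with mean one. We claim that

$$E_*G=E_\circ G\ \text{ if }d\le D,\qquad\|E_*G-E_\circ G\|_1\le C^d\eta\ \text{ if }d>D. \tag{4.14}$$

By (2.2), the bootstrap mean of $G$ is a polynomial $\bar G(u_-,u_+)$ of total degree at most $d$, and $\bar G(0,0)=E_\circ G$. So

$$\bar G\{\tau(1-\sigma),\tau(1+\sigma)\}=\sum_{l=0}^d\bar G_l\tau^l,\qquad\bar G_0=E_\circ G.$$

This proves the claim for $d\le D$.

For $d>D$, interpolate $\bar G$ on the grid formed by $d+1$ equally spaced points of $[0,1/2]$ and $d+1$ equally spaced points of $[3/2,2]$. Every grid point corresponds to a weight law, so $\|\bar G\|_1\le\eta$ there. In each variable, at a complex point of modulus at most $3/2$, the absolute values of the Lagrange basis sum to at most $(16d)^d/d!\le C^d$. Cauchy's formula on $|\tau|=1$ gives $\|\bar G_l\|_1\le C^d\eta$.

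The error formula for Lagrange interpolation gives, for $l>D$,

$$\Big|\sum_j\lambda_j\tau_j^l\Big|\le\binom l{D+1}(5/4)^l\le(5/2)^l.$$

This proves (4.14). Note that the bound does not involve $\sigma$.

Now let $l\le M$, and write $F^l=\sum_dG_d$, where $G_d$ collects the products of trees with $d\le MK$ vertices in total. By (4.8),

$$\|G_d\|_1\le n^{M/2}\{16L(2\Theta)^5\epsilon^{1/2}\}^d\le n^{M/2}\Theta^{-2d}.$$

Hence (4.14) gives

$$\|E_*F^l-E_\circ F^l\|_1\le n^{M/2}\sum_{d>D}(C\Theta^{-2})^d\le n^{M/2}\Theta^{-D}\le n^{-13M/2}. \tag{4.15}$$

*The remainder.* Let $\mathcal L(b)=m^{-1}\sum_i\rho(y_i,x_i^Tb)$, and let

$$\mathcal G_0=\{\Xi(\boldsymbol1)\le\Theta^2,\ \mathcal L(\beta)\le n^{2M}\}.$$

By Lemma 4.3 and (3.3), $\Pr(\mathcal G_0^c)\le\Theta^{-q/2}+L^2n^{-2M}$.

On $\mathcal G_0$, the Hessian of $\mathcal L$ is at least $I/2$ within distance $1/(2n)$ of $\hat\beta(\boldsymbol1)$. Since $\mathcal L$ is convex and non-negative, $\mathcal L(b)\ge\|b-\hat\beta(\boldsymbol1)\|/(8n)$ outside this ball. So for every $w\in[1/2,2]^m$ a minimiser exists in (2.1), and it satisfies $\mathcal L\{\hat\beta(w)\}\le4\mathcal L(\beta)$. It follows that $|S|\le n^{3M}$ on $\mathcal G_0$, for all such $w$.

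Let the weights follow any one of the laws in (2.4). If $\Xi(w)\le\Theta^2$, Lemma 4.3 gives $|S|,|F|\le n^{1/2}$ and $|S-F|\le n\Theta^{-K}$. In that case $|S^l-F^l|\le n^M\Theta^{-K}$.

The event $\Xi(w)>\Theta^2$ has probability at most $\Theta^{-q/2}$, and (4.8) gives $\|F\|_{2M}\le n^{1/2}$. By the Cauchy–Schwarz inequality,

$$E\{|S^l-F^l|1_{\mathcal G_0}\}\le n^M\Theta^{-K}+2n^{3M^2}\Theta^{-q/4}\le2n^M\Theta^{-K}.$$

From (2.3) and (2.4), $\sum_j|\lambda_j|\le(5D/\sigma)^D/D!\le n^{2aD}$. Since $\Theta^{-K}\le n^{-3aD}$, we get

$$\|(E_*S^l-E_*F^l)1_{\mathcal G_0}\|_1\le2n^{M-aD}. \tag{4.16}$$

If the bootstrap moments are simulated as in Remark 4, the further error on $\mathcal G_0$ has mean absolute value at most $n^{2aD+3M^2}$ divided by the square root of the number of draws. This is at most $n^{-7M}$.

In either case, (4.15) and (4.16) give

$$\|(E_*S^l-E_\circ F^l)1_{\mathcal G_0}\|_1\le n^{-6M}.$$

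By Markov's inequality, the conclusion of the lemma fails with probability at most $\Pr(\mathcal G_0^c)+Mn^{-2M}\le n^{-M}$. □
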